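# Tight Pivot Bounds for Orlin's Scaling Dual Simplex Algorithms for the Minimum Cost Flow Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Orlin (1984) gave two dual simplex algorithms for the uncapacitated minimum cost flow problem on a graph $G=(V,E)$. Both round the supplies up and then restore them one bit at a time. He bounded their numbers of pivots by $O(|V|^4\log|V|)$ and $O(|V|^3\log|V|)$, and he conjectured that the first also needs only $O(|V|^3\log|V|)$. We disprove the conjecture. For nondegenerate costs, with pivots counted from an optimal tree for the first rounded problem, the worst case of the first algorithm is $\Theta(|V|^2|E|)$, which is $\Theta(|V|^4)$ on dense graphs. The worst case of the second is $\Theta(|V|^3)$. The lower bounds hold for every optimal starting tree and every order in which the vertices are scaled. Moreover, there are networks with $O(|V|)$ edges on which any pivoting method that visits an optimal basis of each rounded problem in turn needs $\Omega(|V|^3)$ pivots. The second algorithm is therefore optimal among such methods.

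**Key words:** network flow, scaling, dual simplex algorithm, lower bound.

## Introduction

Let $G=(V,E)$ be a directed graph with $V=\{0,1,\ldots,m\}$ and integral costs $c$. The problem studied here is

$$\text{Minimize } cx \quad \text{subject to } Ax=b,\ x\ge 0. \tag{1}$$

The row of $A$ for a vertex $v\neq0$ gives the flow out of $v$ minus the flow into $v$. The root $0$ has no row. The supplies are normalized so that $-1<b_v\le1$, and $\mathrm{BIT}(b)$ is the least $s\ge 0$ for which $2^sb$ is integral.

Orlin (1984) solves (1) by passing through optimal trees for a sequence of rounded problems, in which one bit of one supply is restored at a time. We keep his names, Algorithm 2 and Algorithm 3, for his two dual simplex methods, and we determine the worst case of each up to a constant factor.

Consider instances with nondegenerate costs, at most $n$ vertices, at most $\mu$ edges, and $\mathrm{BIT}(b)\le L$. Suppose that $n$ is large, $n\le\mu\le n^2$, and $L\ge2\log n$, where logarithms are binary. Put

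$$W=n\min(n,L).$$

We prove the following bounds on the worst-case number of pivots made after the first rounded problem has been solved.

| Method | Orlin's bound, $L$ unrestricted | This paper | This paper, $L\ge n$ |
|---|---|---|---|
| Algorithm 2 | $O(n^4\log n)$ | $\Theta(\mu W)$ | $\Theta(\mu n^2)$ |
| Algorithm 3 | $O(n^3\log n)$ | $\Theta(nW)$ | $\Theta(n^3)$ |
| Any method visiting an optimal tree of each rounded problem in turn | | $\Omega(nW)$ | $\Omega(n^3)$ |

The main result is the lower bound in the first row. Our network contains a path, called the bridge, on which the optimal flow changes direction $\Omega(n)$ times in each of $\Omega(\min(n,L))$ scaling phases. Each reversal costs any method $\Omega(n)$ pivots. It costs Algorithm 2 a number of pivots proportional to the size of the whole edge set.

The last row limits what any change of pivot rule can achieve within Orlin's framework. It does not apply to algorithms that use other intermediate problems, or that solve only some of the rounded problems.

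## 1. Background

Edmonds and Karp (1972) introduced scaling of the right hand side, and Tardos (1985) found the first strongly polynomial algorithm for minimum cost flows. Orlin (1984) showed that scaling is itself strongly polynomial if idle steps are skipped, and he derived from it the first polynomial simplex rules for the problem. At the end of his Section 3 he asked whether Algorithm 2 can attain the bound of $O(|V|^4\log|V|)$ pivots. He conjectured that the true maximum is $O(|V|^3\log|V|)$.

We show that the maximum is $\Theta(|V|^4)$. The conjectured bound is valid for graphs with $O(|V|\log|V|)$ edges and fails at every higher density. We know of no earlier lower bound for either algorithm.

Later work obtained better bounds by changing the intermediate problems. Orlin (1993) solves (1) with $O(|V|\log|V|)$ shortest path computations by contracting edges. Orlin, Plotkin and Tardos (1993) give a dual pivoting strategy with $O(|E|^2\log|V|)$ pivots; see also Armstrong and Jin (1997). Our Theorem 1 shows that such a change was necessary. On sparse graphs, every method that keeps the rounded problems of 1984 is worse than that bound by a factor of order $|V|/\log|V|$ in the worst case.

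The idea of reversing the flow on a central link by means of routes with staggered costs is due to Zadeh (1973), and it is developed by Disser and Skutella (2013). Brunsch et al. (2015) and Cornelissen and Manthey (2015) multiply the cost of each reversal by a dense bipartite subgraph. These examples are aimed at algorithms that do not scale the supplies. Lower bounds for scaling the objective function over 0/1 polytopes are given by Le Bodic et al. (2015).

Our construction has two further ingredients. Its capacities consist entirely of rounding error, so the same part of the network is renewed at every scale. Its dense part carries no flow after the first phase and acts on the algorithm only through the potentials.

Section 2 describes the algorithms. Section 3 constructs the network and proves the lower bound for all methods. Section 4 disproves the conjecture. Section 5 proves the matching upper bounds, and shows that one change in the leaving rule of Algorithm 2 reduces its worst case to $\Theta(|V|^3)$ when it is started from the shortest path tree.

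## 2. The Scaling Dual Simplex Algorithms

### Notation and Definitions

A circuit may traverse edges in either direction, and a backward edge contributes the negative of its cost. We use the following standing assumptions. Apart from the exclusion of parallel edges, they are Orlin's.

A1. $G$ is strongly connected and has no parallel edges. Opposite edges are allowed.

A2. No directed circuit has negative cost.

A3. The costs are nondegenerate, that is, no circuit has cost zero.

A4. $\mathrm{BIT}(b)$ is finite.

Spanning trees are rooted at $0$, and $P^T(u,v)$ is the path in $T$ from $u$ to $v$. An edge of $T$ is *upward* if it points toward the root, and *downward* otherwise. The set of vertices below $e\in T$ is $B(T,e)$. We write $b(S)=\sum_{v\in S}b_v$. The basic solution of $T$ gives $e$ the flow $b(B(T,e))$ if $e$ is upward, and $-b(B(T,e))$ if $e$ is downward.

Given potentials $\pi$ with $\pi(0)=0$, the reduced cost of $(u,v)$ is $c_{uv}+\pi(u)-\pi(v)$. An edge is *tight* if its reduced cost is zero. The potentials of $T$ are those that make its edges tight. The tree is *dual feasible* if no reduced cost is negative, and *optimal* if in addition its basic solution is nonnegative.

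A *pivot* exchanges one edge of a tree for another. A *dual pivot on an upward edge* $a$ replaces $a$ by the edge of least reduced cost among those directed into $B(T,a)$ from outside. It preserves dual feasibility. It raises the potentials on $B(T,a)$ by a common amount, which is positive by A3, and leaves the other potentials fixed.

### The Rounded Problems

Let $b^{[s]}=\lceil 2^sb\rceil/2^s$. For $s=1,\ldots,\mathrm{BIT}(b)$, *phase* $s$ consists of $m$ *steps*, one for each vertex $r\ne0$. The step for $r$ replaces $b_r^{[s-1]}$ by $b_r^{[s]}$. Thus it either does nothing or lowers this supply by $2^{-s}$.

Orlin takes the vertices in the order $1,\ldots,m$. We allow any order, possibly a different one in each phase, and we call a choice of orders a *schedule*. Let $b(\ell)$ be the supply vector after $\ell$ steps, with $b(0)=b^{[0]}$. Let PROB$(\ell)$ be problem (1) with supplies $b(\ell)$.

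A sequence of spanning trees, each obtained from the last by a pivot, *follows the schedule* if it contains optimal trees for PROB$(0)$, PROB$(1),\ldots$ in this order. One tree may serve for several consecutive problems. The trees in between need be neither primal nor dual feasible.

### The Pivot Rules

Consider a step of phase $s$ that lowers the supply of $r$. Let $T$ be optimal before the step, with flow $x$. The new basic solution of $T$ is obtained by sending $2^{-s}$ along $P^T(0,r)$. Since $x$ is an integral multiple of $2^{-s}$, the edges that become negative are exactly the upward edges of $P^T(0,r)$ with $x_e=0$. We call these edges *blocking*. A dual pivot on a blocking edge leaves $x$ unchanged.

**ALGORITHM 2.** Start from an optimal tree for PROB$(0)$. In each step, as long as there is a blocking edge, make a dual pivot on the one nearest the root. Then update the flow.

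**ALGORITHM 3.** Start from an optimal tree for PROB$(0)$ whose upward edges all have positive flow. In each step, first update the flow. Then, as long as some upward edge has zero flow, make a dual pivot on such an edge that has no other such edge above it.

Orlin's versions jump over the steps that need no pivot. They make the same pivots as the versions above, because the basic flow on each edge of a fixed tree is monotone in $\ell$. Both algorithms follow the schedule.

During a step of Algorithm 2 we call $v$ *green*, as Orlin does, if $P^T(0,v)$ has no upward edge with $x_e=0$.

**LEMMA 1.** *In each pivot of Algorithm 2, the head of the leaving edge is green. Each step makes at most $|E|$ pivots.*

**PROOF.** The first claim restates the choice of the leaving edge $a$. No vertex of $B(T,a)$ is green, so the pivot does not change the path to any green vertex. Hence green vertices stay green until the step ends. The entering edge has its head in $B(T,a)$, so its head is not green. It follows that an edge that has left cannot return during the step, and each edge enters at most once. □

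## 3. A Network Whose Optimal Flow Oscillates

### The Construction

The parameters are integers $h\ge2$, $J\ge1$, $k\ge2$ and $d\ge0$. Put

$$N=1+4+\cdots+4^h,\qquad K=3k,\qquad H=(N+1)K,\qquad M=(J+1)H,$$

$$R=J+h+1,\qquad \theta=4^{-1}+4^{-2}+\cdots+4^{-R}.$$

A *pendant* of a vertex $v$ is a new vertex joined to $v$ by two opposite edges of cost 1, and having no other edges. Besides the root, the network has five parts.

1. *The hubs and the bridge.* There are four hubs $y,\alpha,\beta,z$. The bridge has vertices $\alpha=q_0,q_1,\ldots,q_k=\beta$ and edges $f_t=(q_{t-1},q_t)$ and $g_t=(q_t,q_{t-1})$ for $1\le t\le k$, each of cost 1. All of these vertices have supply 0.

2. *The sinks.* Each hub $w$ has sinks $w_1,\ldots,w_{J+h}$, where $w_j$ has supply $-2\cdot4^{-j}$. The edges $(w,w_j)$ and $(w_j,0)$ cost 0. The edge $(0,w_j)$ costs $jH$ if $w=y$, and $(j+1)H$ otherwise.

3. *The switches* $u_1,\ldots,u_N$ and $v_1,\ldots,v_{2N}$. Each has supply $-2\theta$, two pendants of supply $\theta$, and an edge from the root of cost $M$. Let $\sigma(t)=\alpha$ if $t\equiv0,1\pmod4$, and $\sigma(t)=\beta$ otherwise. Let $\bar\sigma(t)$ be the other one of $\alpha,\beta$. Then
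   - $u_t$ has an edge to $y$ of cost 0 and an edge to $\sigma(t)$ of cost $tK$;
   - $v_t$ has an edge to $\bar\sigma(t)$ of cost 0 and an edge to $z$ of cost $tK$.

4. *The clock.* This consists of $N$ pendants of $z$, each of supply $4^{-R}$.

5. *The followers.* There are $d$ of them. Each follower $p$ has supply $1/2$ and one pendant of supply $-1/2$. It has edges $(p,q_t)$ of cost 0 for $0\le t\le k$, and an edge $(0,p)$ of cost $2M$.

A switch is the usual uncapacitated model of a capacitated edge. Its true net supply is zero, so all of its capacity comes from rounding. The followers play no part until Section 4.

The network satisfies A1, A2 and A4, and

$$\begin{aligned}|V|&=10N+4(J+h)+k+2d+4,\\ |E|&=23N+12(J+h)+2k+d(k+4),\\ \mathrm{BIT}(b)&=2R.\end{aligned}\tag{2}$$

To obtain A3, number the edges $e=1,\ldots,|E|$ and give the algorithms the costs $c'_e=2^{|E|+1}c_e+2^e$. No circuit has $c'$-cost zero, and a circuit with negative $c$-cost has negative $c'$-cost. Hence a tree that is dual feasible, or optimal, for $c'$ has the same property for $c$. In this section and the next, potentials and tightness refer to $c$.

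### The Even Phases

Fix $j$ with $1\le j\le J$. Let $s=2(j+h)$, and measure supplies and flows in units of $2^{-s}$.

**LEMMA 2.** *In phase $s$ only the supplies of the clock change. Their total takes the values $2N,2N-1,\ldots,N$ in turn. Throughout the phase,*

*(i) each switch together with its pendants has supply 2;*

*(ii) each follower together with its pendant has supply 0;*

*(iii) the sink $w_{j'}$ has demand $2\cdot4^{j+h-j'}$ if $j'\le j+h$, and 0 otherwise. In particular, the sinks $w_{j'}$ of a hub $w$ with $j'\ge j$ have total demand $2N$.*

**PROOF.** Write $2^s\theta=I+\varphi$ with $I=1+4+\cdots+4^{j+h-1}$. Then $I$ is odd and $1/4\le\varphi<1/3$. Therefore

$$\lceil2^s\theta\rceil=I+1=2\lceil2^{s-1}\theta\rceil,\qquad \lceil2^s(-2\theta)\rceil=-2I=2\lceil2^{s-1}(-2\theta)\rceil.$$

So the three supplies of a switch and its pendants do not change in phase $s$, and their sum is $2(I+1)-2I=2$.

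The supplies $\pm1/2$ are exact from the end of phase 1 on. The rounded supply of $w_{j'}$ is zero before the odd phase $2j'-1$ and exact after it. This gives (ii) and (iii). Finally, since $s<2R$, each clock vertex falls from 2 units to 1 unit. □

Call a tree *forward* if it contains $f_1,\ldots,f_k$, and *backward* if it contains $g_1,\ldots,g_k$.

**LEMMA 3.** *Let $i$ be odd with $1\le i\le(N-1)/2$. Let $\ell$ be a time in phase $s$ at which the clock has total supply $2N-2i$. Then every optimal tree for PROB$(\ell)$ is forward if $i\equiv1\pmod4$, and backward if $i\equiv3\pmod4$.*

**PROOF.** We exhibit complementary primal and dual solutions. Put $\pi(0)=0$, $\pi(y)=jH$, $\pi(z)=jH+(2i+1)K$, and

$$\pi(q_t)=\begin{cases}jH+iK+k+t&\text{if } i\equiv1\pmod 4,\\ jH+iK+2k-t&\text{if } i\equiv3\pmod 4.\end{cases}$$

For $w\in\{\alpha,\beta\}$, both $\pi(w)-\pi(y)$ and $\pi(z)-\pi(w)$ lie strictly between $iK$ and $(i+1)K$. The potentials of $\alpha$, $\beta$ and $z$ lie strictly between $jH$ and $(j+1)H$.

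Give a sink $w_{j'}$ the smaller of $\pi(w)$ and the cost of $(0,w_{j'})$. Give a switch or a follower $u$ the largest value of $\pi(w)-c_{uw}$ over its edges $(u,w)$ to hubs and bridge vertices. Give a pendant the potential of its neighbor, minus 1 if the pendant has positive supply and plus 1 otherwise.

All reduced costs are then nonnegative. The tight edges are exactly the following:

- all $f_t$ if $i\equiv1$, and all $g_t$ if $i\equiv3$;
- $(u_t,\sigma(t))$ and $(v_t,z)$ for $t\le i$;
- $(u_t,y)$ and $(v_t,\bar\sigma(t))$ for $t>i$;
- $(w,w_{j'})$ for $j'\ge j$ and $(0,w_{j'})$ for $j'<j$, for each hub $w$, and also $(0,y_j)$;
- one edge from each follower to the bridge, and one edge at each pendant.

These edges form a forest. We now give a feasible flow on it. Each pendant sends or receives its supply on its tight edge, and each switch sends its 2 units on its tight edge to a hub. The sinks with $j'<j$ are served by the root. It remains to balance the hubs.

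The hub $z$ receives $2i$ from the switches and $2N-2i$ from the clock. It passes these $2N$ units to its sinks with $j'\ge j$.

The hub $y$ receives $2(N-i)$. It sends $2(N-4^h)$ to its sinks with $j'>j$. It sends the remaining $2\cdot4^h-2i>0$ units to $y_j$, which receives another $2i$ from the root.

Let $D_i$ be the number of $t\le i$ with $\sigma(t)=\alpha$ minus the number with $\sigma(t)=\beta$. The sequence $D_1,D_2,\ldots$ repeats the pattern $1,0,-1,0$. In particular, each value of $\sigma$ occurs $N$ times among $t=1,\ldots,2N$. Hence $\alpha$ receives $2N+2D_i$ from the switches, and $\beta$ receives $2N-2D_i$. Each needs $2N$ for its sinks with $j'\ge j$. We therefore send 2 units along every $f_t$ if $i\equiv1$, and along every $g_t$ if $i\equiv3$.

By complementary slackness this flow is optimal, and every optimal flow uses only tight edges. Since the tight edges form a forest, the optimal flow is unique. Every optimal tree contains its support. □

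There are $(N-1)/4$ admissible values of $i$ in each of $J$ phases. Hence, under any schedule, a sequence of trees that follows the schedule contains at least

$$J(N-5)/4 \tag{3}$$

*reversals*. A reversal is a stretch of pivots leading from a forward tree to a backward tree, or vice versa. The reversals counted in (3) do not overlap, and they all occur after phase 1.

### The Choice of Parameters

Let $n$ be large, $n\le\mu\le n^2$, and $L\ge2\log n$. Take $h$ as large as possible subject to $N\le n/100$, so that $N\ge n/500$. Take

$$k=\lfloor n/100\rfloor,\qquad J=\lfloor\min(n/100,\,L/4)\rfloor,\qquad d=\lfloor\mu/(4n)\rfloor. \tag{4}$$

By (2), $|V|\le0.19n+n/2+4\le n$ and $|E|\le0.49n+\mu/2\le\mu$. Since $4^{h+1}=3N+1\le n$, we also have $\mathrm{BIT}(b)\le L/2+\log n\le L$. The number of reversals (3) is $\Omega(W)$.

**THEOREM 1.** *Let $n$ be sufficiently large and let $L\ge2\log n$. There is an instance satisfying A1–A4, with at most $n$ vertices, at most $n$ edges and $\mathrm{BIT}(b)\le L$, that has the following property. For every schedule, every sequence of trees that follows the schedule makes $\Omega(nW)$ pivots.*

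**PROOF.** Use (4) with $\mu=n$. No tree contains both $f_t$ and $g_t$. Each reversal therefore takes at least $k=\Omega(n)$ pivots. □

## 4. A Lower Bound for the First Dual Simplex Algorithm

We now show that a reversal costs Algorithm 2 far more than $k$ pivots. Its leaving rule forces the vertex of highest potential on the bridge to move from one end to the other, one vertex at a time. Every follower must move with it.

**LEMMA 4.** *Let $p$ be a follower. Every tree of Algorithm 2 contains some edge $(p,q_t)$ and does not contain $(0,p)$. After phase 1, every edge $(p,q_t)$ has zero flow.*

**PROOF.** Let $T$ be dual feasible. The edges $(0,v_2)$ and $(v_2,\alpha)$ give $\pi(\alpha)\le M$, so $\pi(q_t)\le M+k<2M$. If $T$ contains $(p,q_t)$, then $\pi(p)=\pi(q_t)<2M$, and so $T$ does not contain $(0,p)$.

Let $p'$ be the pendant of $p$. In PROB$(0)$ the set $\{p,p'\}$ has supply 1. Hence every optimal starting tree contains some $(p,q_t)$.

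Suppose that a tree of the algorithm contains exactly one such edge. The set below this edge is then $\{p,p'\}$. The rounded supply of this set is never negative, so the edge is not blocking and does not leave. The first claim follows by induction.

After phase 1 the set $\{p,p'\}$ has supply zero and receives no flow. Therefore it sends none. □

**LEMMA 5.** *Every reversal after phase 1 takes Algorithm 2 at least $(d+1)k$ pivots.*

**PROOF.** Suppose that the reversal leads from a forward tree $T$ to a backward tree $T'$. The opposite case is the same, with $q_t$ and $q_{k-t}$ interchanged.

Each $f_i$ must leave during the reversal. Let $T_i$ be the tree from which it first leaves. We claim that for $1\le i<k$,

$$T_i\ \text{ contains }\ f_1,\ldots,f_i\ \text{ and }\ g_{i+1},\ldots,g_k. \tag{5}$$

Fix such an $i$, and let $x$ be the current flow when $f_i$ leaves $T_i$. By Lemma 4 and conservation at $q_1,\ldots,q_{k-1}$, the difference $x(f_t)-x(g_t)$ does not depend on $t$. It is zero for $t=i$, because $f_i$ is blocking and $g_i\notin T_i$. At most one of $f_t,g_t$ lies in $T_i$, so all edges of the bridge have zero flow.

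By Lemma 1, the head $q_i$ of $f_i$ is green. Let $P$ be the path in $T_i$ from the root to $q_i$. No follower lies on $P$, since by Lemma 4 a follower can be reached only through an upward edge of zero flow. The vertex $q_{i-1}$ does not lie on $P$ either, since it is below the upward edge $f_i$.

An interior vertex of the bridge is adjacent only to followers and to its two neighbors on the bridge. Consequently $P$ ends with $q_k,q_{k-1},\ldots,q_i$. On this portion, any edge $f_t$ would be upward with zero flow. So $P$ uses $g_k,\ldots,g_{i+1}$.

In particular $f_{i+1}\notin T_i$, and thus $T_{i+1}$ precedes $T_i$. As this holds for every $i$, the trees occur in the order $T_k,T_{k-1},\ldots,T_1$. Hence none of $f_1,\ldots,f_i$ has left before $T_i$. This proves (5).

By (5), $q_i$ is the unique vertex of highest potential on the bridge in $T_i$. The same is true of $q_k$ in $T$ and of $q_0$ in $T'$. A follower $p$ satisfies $\pi(p)\ge\pi(q_t)$ for all $t$, with equality whenever $(p,q_t)$ is in the tree. By Lemma 4, it follows that $p$ has exactly one tree edge to the bridge in each of these trees. That edge is $(p,q_k)$ in $T$, $(p,q_i)$ in $T_i$, and $(p,q_0)$ in $T'$.

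Thus the $dk$ edges $(p,q_i)$ with $0\le i<k$, and the $k$ edges $g_i$, are all absent from $T$. Each of them enters during the reversal, and only one edge enters in each pivot. □

**THEOREM 2.** *Let $n$ be sufficiently large, $n\le\mu\le n^2$, and $L\ge2\log n$. There is an instance satisfying A1–A4, with at most $n$ vertices, at most $\mu$ edges and $\mathrm{BIT}(b)\le L$, on which Algorithm 2 makes $\Omega(\mu W)$ pivots. This holds for every schedule and every optimal starting tree.*

**PROOF.** By (3) and Lemma 5, the number of pivots is at least $(d+1)kJ(N-5)/4$. With the parameters (4), we have $(d+1)k\ge\mu k/(4n)=\Omega(\mu)$. □

Taking $\mu=n^2$ and $L=n$ gives $\Omega(n^4)$ pivots, and so Orlin's conjecture is false. The example serves for all schedules at once. Choosing the order of the vertices adaptively or at random therefore does not restore the conjecture.

## 5. Matching Upper Bounds

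### A Different Leaving Rule

Since $b(0)\ge0$, the tree of shortest paths from all vertices to the root is optimal for PROB$(0)$. This is the tree that Orlin's initialization produces. All of its edges are upward.

**ALGORITHM 2′.** Start from this tree. Proceed as in Algorithm 2, but always pivot on the blocking edge *farthest* from the root.

A blocking edge is upward, so its basic flow is negative for the true supplies $b$ as well. Hence this is also a dual simplex algorithm for (1). The invariant in the next proof is the mirror image of Cunningham's (1976) strong feasibility. Invariants of this kind underlie the dual methods of Balinski (1986) and Akgül (1988), and we claim no novelty for the device.

**LEMMA 6.** *Each step of Algorithm 2′ makes at most $m$ pivots.*

**PROOF.** We show by induction that every downward edge has positive flow at the start of each step. This is vacuous for the first tree. Consider a step that lowers the supply of $r$, and call a tree edge *idle* if $x_e=0$. During the step we maintain the following condition, which holds vacuously when the step begins.

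(\*) Every idle downward edge lies on $P^T(0,r)$, below all blocking edges.

Let $a$ leave, let $B=B(T,a)$, and let $(u,w)$ enter. By (\*), the idle edges outside $B$ are upward, and they remain so. By (\*) and the choice of $a$, every idle edge inside $B$ points toward $r$. In the new tree such an edge is downward precisely when it lies on the path from $w$ to $r$.

Hence all idle downward edges lie on the new path from $u$ to $r$, and all blocking edges lie on the path from $0$ to $u$. So (\*) is preserved. Moreover, the set $B$ of the next pivot of this step, if there is one, contains both the present $B$ and $u$. There are therefore at most $m$ pivots.

The final update of the flow makes every idle downward edge positive, by (\*). It does not decrease the flow on any downward edge. □

### The Number of Steps That Require a Pivot

Call a step *active* if at least one pivot is made in it. Orlin bounds the number of active steps by $O(m^2\log m)$, using the edges whose flow has become permanently positive. We use the same edges, and remove the logarithm by also using the monotonicity of the potentials.

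**LEMMA 7.** *Under any schedule, each of Algorithms 2, 2′ and 3 has at most $7m^2$ active steps.*

**PROOF.** All pivots are dual pivots on upward edges, so potentials never decrease. In an active step for the vertex $r$, the first leaving edge lies on $P^T(0,r)$. Hence $\pi(r)$ increases strictly.

Let $x^{[s]}$ and $\pi^{[s]}$ be the flow and the potentials at the end of phase $s$, with $s=0$ denoting the start. Let $x^*$ be the final flow. It is positive on at most $m$ edges. A step changes the flow on any edge by at most the amount by which it lowers a supply. Therefore

$$|x_e^{[s]}-x^*_e|\le\sum_{v\ne0}\big(b_v^{[s]}-b_v\big)<m2^{-s}.$$

Call $e$ *large at* $s$ if $x_e^*\ge m2^{-s}$. Such an edge has $x_e^{[s]}>0$, so it is tight for $\pi^{[s]}$. Let $S_s$ be the sum of $x_e^*$ over the edges that are not large at $s$.

The set of large edges only grows. So the indices $s\ge0$ split into at most $m+1$ intervals, on each of which this set is constant. For $s$ in an interval with first index $s_0$, let

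$$U_s=\{v:\pi^{[s]}(v)>\pi^{[s_0]}(v)\}.$$

These sets increase with $s$ within the interval, and they do not contain the root. We claim that

$$\sum_{v\in U_s}\big(b_v^{[s]}-b_v\big)\le S_s. \tag{6}$$

An edge directed out of $U_s$ has a greater reduced cost at $s$ than at $s_0$. It therefore carries no flow in $x^{[s]}$, and so $b^{[s]}(U_s)\le0$. A large edge is tight at both $s_0$ and $s$, so its two ends have risen equally, and it cannot enter $U_s$. Hence $-b(U_s)\le S_s$. Adding the two inequalities gives (6).

At most $m$ phases $s\ge1$ begin an interval, and these contain at most $m^2$ steps. In any other phase $s$, the vertex $r$ of an active step belongs to $U_s$. There are two cases.

The case $r\notin U_{s-1}$ occurs at most once for each vertex in each interval. It accounts for at most $m(m+1)$ steps.

In the case $r\in U_{s-1}$, we have $b_r^{[s-1]}-b_r\ge2^{-s}$, because the step lowers the supply of $r$. All terms in (6) are nonnegative, so phase $s$ has at most $2^sS_{s-1}$ such steps. Summing a geometric series for each edge gives

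$$\sum_{s\ge1}2^sS_{s-1}\le 2\sum_{e:\,x_e^*>0}\ \ \sum_{s\ge0:\ 2^sx_e^*<m}2^sx_e^*\le 2\cdot m\cdot2m.$$

The total is at most $m^2+m(m+1)+4m^2\le7m^2$. □

**THEOREM 3.** *Assume A1–A4, and let $U=|V|\min(|V|,\mathrm{BIT}(b))$. Under any schedule, Algorithm 2 makes $O(|E|\,U)$ pivots, and Algorithms 2′ and 3 make $O(|V|\,U)$ pivots.*

**PROOF.** There are $m\,\mathrm{BIT}(b)$ steps in all, so by Lemma 7 there are $O(U)$ active steps. The number of pivots in one step is at most $|E|$ for Algorithm 2, by Lemma 1, and at most $m$ for Algorithm 2′, by Lemma 6. For Algorithm 3 it is at most $|V|$, as shown by Orlin (1984, proof of Theorem 3). □

Theorems 1, 2 and 3 together give the table in the Introduction. In particular, when $\mathrm{BIT}(b)$ is unrestricted we have the following.

**COROLLARY 1.** *Let $n$ be sufficiently large and $n\le\mu\le n^2$. Over instances satisfying A1–A4 with at most $n$ vertices and $\mu$ edges, the maximum number of pivots is $\Theta(\mu n^2)$ for Algorithm 2, and $\Theta(n^3)$ for Algorithms 2′ and 3. No method that follows a schedule has a worst case of smaller order than $n^3$.* □
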